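\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Consumer Search without a Reserve Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the reserve price equilibria of the Stahl model nobody pays to visit a second store. This paper drops the reserve price assumption in the unit demand model and shows that the conclusion depends on whether searchers recognize the sellers they visit. If they do, and sellers are identical, nobody searches twice in any equilibrium. If in addition the valuation of the good is high enough, Stahl's prices are the only equilibrium prices. If searchers observe only prices, every market with at least four identical sellers and a high enough valuation has a continuum of equilibria with active search and no reserve price. Active search also occurs among four or more anonymous chains, given a unique smallest chain, enough shoppers and a high enough valuation. Neither cost uncertainty nor differences in cost among searchers are needed.
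\end{abstract}

\section{Introduction}

Identical goods sell at different prices, and buyers spend effort comparing them. Costly search alone does not explain this, since it leads to monopoly pricing \cite{Diamond}. Following Varian \cite{Varian}, Stahl \cite{Stahl} added consumers who see all prices and obtained price dispersion together with optimal sequential search. In his equilibrium, however, search is only a threat. Every seller prices at or below a common reserve price, and every searcher buys at her first store.

Stahl's analysis concerns symmetric equilibria. Kuniavsky \cite{K12,K13} studies asymmetric ones, and \cite{K12} also lets sellers own different numbers of stores; for two unequal sellers see Astorne-Figari and Yankelevich \cite{AY}. Kuniavsky introduces \emph{anonymous knowledge}: searchers know which pricing strategies are in use, but not who uses which. He observes that a reserve price may then fail to be optimal, restricts attention to equilibria that have one, and finds that they are all efficient. He leaves open whether other equilibria exist and what they look like. The issue is whether the absence of search follows from the model or from the restriction.

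The results, all for unit demand, are as follows.
\begin{enumerate}
\item Under anonymous knowledge, with $n\ge4$ identical sellers and a high enough valuation, there is a continuum of equilibria with active search and no reserve price. This holds for every search cost and every share of shoppers (Theorem \ref{anon}).
\item If searchers recognize the sellers they visit, a market with $n\ge2$ identical sellers has no equilibrium with active search. With a high enough valuation, equilibrium prices are unique (Theorem \ref{recog}).
\item Under anonymous knowledge, active search also occurs with $n\ge4$ chains, provided that the smallest chain is unique, the share of shoppers exceeds an explicit bound, and the valuation is high enough (Theorem \ref{chain}).
\end{enumerate}

The closest earlier work on the open question is Kuniavsky \cite{K14}, who proposes a condition for all equilibria to have a reserve price: a searcher who accepts a mass point price should also accept a small discount on it. The stopping probabilities in Theorem \ref{anon} are monotone in the price. So in the present setting, where searchers stop optimally and may randomize, accepting discounts does not force a reserve price.

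That learning from prices can destroy the reserve price property goes back to Rothschild \cite{Rothschild}. Active search for a homogeneous good has been obtained from dispersed search costs \cite{Stahl96} and from unknown production costs \cite{BG,JPP}. From the latter papers, especially Janssen, Parakhonyak and Parakhonyak \cite{JPP}, we borrow the device of keeping searchers indifferent over a range of prices. Here costs are commonly known, and the only thing to learn is which of the sellers' own strategies one has met. On uniqueness, Baye, Kovenock and de Vries \cite{BKV} found a continuum of asymmetric equilibria in Varian's model, and Johnen and Ronayne \cite{JR} showed that consumers who see exactly two prices remove them. In both papers the number of prices a consumer sees is exogenous. The main work in Theorem \ref{recog} is to show that it cannot rise endogenously.

Section 2 presents the original model and its two theorems. Section 3 treats chains, Section 4 gives examples, and Section 5 discusses the results and their limits. The proofs are in the appendices.

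\section{Model}

A set $\cN$ of $n\ge2$ sellers offers an identical good at zero cost. Seller $i$ owns $w_i$ stores, and $N=\sum_iw_i$. In the \textbf{original} model $w_i=1$ for all $i$. Each consumer buys one unit and values it at $M$. Sellers independently draw prices $p_i\in[0,M]$ from arbitrary distributions $F_i$, one price for all their stores.

A share $\mu\in(0,1)$ of consumers are shoppers, who buy at the lowest price. The rest are searchers. A searcher's first visit is free and each further visit costs $c>0$. Each visit is to a previously unvisited seller, drawn with probability proportional to $w_i$. When she stops she buys at the lowest price she has seen. All price ties are broken uniformly. We scale quantities so that each store has a unit mass of first-time visitors. The mass of shoppers is then $s=N\mu/(1-\mu)$. Write
\[
\nu=n-1,\qquad G_i(p)=\Pr(p_i\ge p),\qquad B_i(p)=\E(p-p_i)^+=\int_0^pF_i .
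\]

\subsection{Reserve Price and Knowledge}

Searchers know the profile $(F_i)$. Under \textbf{anonymous knowledge} a visit reveals only a price, and the searcher holds a belief about which sellers she has visited. Under \textbf{recognition} a visit also reveals the seller's identity. The order of visits is random in both cases.

A \emph{reserve price} is a number such that searchers with sellers left to visit stop exactly when their best price does not exceed it. We do not assume that one exists. Searchers may condition on their whole history and may randomize. They evaluate complete search plans, and not only the next visit as in \cite{K12}. The following bound is used repeatedly.

\begin{lemma}\label{saving}
Suppose a searcher holds the price $p$ and the unvisited sellers price independently. The expected saving from any plan, net of search costs, is at most $\sum_l\Pr(l\text{ is visited})\,(B_l(p)-c)$.
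\end{lemma}
\begin{proof}
The gross saving is at most the sum of $(p-p_l)^+$ over the sellers visited, and whether $l$ is visited does not depend on $p_l$.
\end{proof}

\subsection{Game Structure}

Sellers set prices, and then consumers act. An \emph{equilibrium} consists of price distributions, a search strategy and beliefs such that:
\begin{itemize}
\item each seller maximizes expected profit;
\item searchers minimize expected price plus search costs after every history;
\item beliefs about the identities of visited sellers follow Bayes' rule on the equilibrium path;
\item after every history, unvisited sellers are believed to draw independently from their equilibrium distributions.
\end{itemize}
There is \emph{active search} if a positive mass of searchers visits a second seller. Since everybody buys, an equilibrium is efficient exactly when it has no active search.

\subsection{Results}

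Stahl's symmetric equilibrium of the original model, for $M\ge P^*$, is
\[
F^*(p)=1-\Big(\frac{P^*/p-1}{s}\Big)^{1/\nu}\ \text{ on }\Big[\frac{P^*}{1+s},P^*\Big],
\qquad
P^*=c\Big/\Big(1-\int_0^1\frac{dz}{1+sz^{\nu}}\Big).
\]

\begin{theorem}\label{anon}
Consider the original model under anonymous knowledge, with $n\ge4$ and $M>(n-1)P^*$. There is a continuum of equilibria with active search. In each of them there are prices $P_L<u<\sigma<y$ such that:
\begin{enumerate}
\item $n-2$ \emph{regular} sellers mix over $[P_L,u]$. One seller, $b$, mixes over $[\sigma,y]$. One seller, $a$, mixes over a lower part of $[P_L,u]$ and over $[\sigma,y]$.
\item At her first store a searcher accepts a price $p\le y$ with probability $\min\{1,\sigma/p\}$, and rejects higher prices.
\item A searcher who leaves her first store continues until she sees a price of at most $u$.
\end{enumerate}
\end{theorem}

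The reserve price property fails on the equilibrium path, in two ways. A whole interval of prices is sometimes accepted and sometimes rejected. Moreover, the price $\sigma$ is always accepted at the first store and always rejected at the second.

\begin{theorem}\label{recog}
Consider the original model under recognition, with $n\ge2$.
\begin{enumerate}
\item For every $M>0$, no equilibrium has active search.
\item If $M>(n-1)P^*$, then in every equilibrium all sellers use $F^*$.
\end{enumerate}
\end{theorem}

The usual argument for part 1 says that the highest price above the reserve price makes no sales. It does not apply here. A searcher may leave an expensive seller, learn that a usually cheap seller has drawn a high price, and come back. The proof in Appendix B shows that such returns are never frequent enough.

\subsection{Equilibrium Distribution}\label{distr}

We now construct the strategies of Theorem \ref{anon}. Multiplying $c$ and all prices by a common factor preserves all incentives. So we set $u=1$, let the construction determine $c$, and rescale at the end.

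Let $k=n-2\ge2$. Fix a small $A>0$, the probability that $a$ prices above $1$. A mass $\varepsilon=A^2$ of first-time visitors will leave each of $a$ and $b$. The masses of searchers who visit $a$ (or $b$) and who visit a given regular seller will then be
\begin{equation}\label{visits}
Q=1+\frac{\varepsilon}{\nu},\qquad Q_R=1+\frac{\varepsilon}{k}\Big(2-\frac{1-A}{\nu}\Big)>Q .
\end{equation}
Put $P_L=Q_R/(Q_R+s)$ and $\sigma=P_L(Q+s)$, so that $1<Q<\sigma<Q_R$. On $[P_L,1]$ let
\[
\varphi(p)=\frac{Q_R/p-Q_R}{s},\qquad \psi(p)=\frac{\sigma/p-Q}{s}.
\]
The probabilities that a regular seller and seller $a$ charge at least $p\in[P_L,1]$ are
\begin{equation}\label{low}
G=\min\big\{(\varphi/A)^{1/(k-1)},\ \psi^{1/k}\big\},\qquad
G_a=\max\big\{A,\ \varphi\,\psi^{1/k-1}\big\}.
\end{equation}
Define
\[
c=\int_{P_L}^1(1-G),\qquad r=1+\frac{c-B_a(1)}{\nu},\qquad y=1+\frac c\nu .
\]
Let $h$ be the probability density on $(\sigma,y)$ proportional to $(p-\sigma)(y-p)^\theta$, with $\theta$ chosen so that its mean is $(r+y)/2$. On $(\sigma,y)$ sellers $a$ and $b$ use the densities
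\begin{equation}\label{high}
f_a(p)=2\varepsilon\,\frac{p-r}{y-r}\,\frac{p\,h(p)}{p-\sigma},\qquad
f_b(p)=2\varepsilon\,\frac{y-p}{y-r}\,\frac{p\,h(p)}{p-\sigma}.
\end{equation}
Both put their remaining mass on $\sigma$. Appendix A verifies that this is an equilibrium for all small $A$.

\section{Extended Model}

Now let the sellers be chains of different sizes. Under anonymous knowledge a visit reveals neither the name nor the size of the chain.

\begin{theorem}\label{chain}
Assume anonymous knowledge, $n\ge4$, $w_1<w_2\le w_3\le\dots\le w_n$, and
\begin{equation}\label{cond}
(w_1+s)\sum_{l=3}^{n-1}\frac{w_l}{(w_l+w_1)(w_l+w_1+w_2)}>\frac{w_2-w_1}{w_1+w_2}.
\end{equation}
For every $c>0$ and all sufficiently large $M$ there is a continuum of equilibria with active search. In each of them there are prices $P_L<u<y$ such that:
\begin{enumerate}
\item Seller 1 mixes over $[P_L,u]$. Seller 2 mixes over the same interval and has mass points at $u$ and $y$. All other sellers charge $u$.
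\item At her first store a searcher accepts all prices up to $u$, accepts $y$ with probability $u/y$, and rejects every other price.
\end{enumerate}
\end{theorem}

For given sizes, condition (\ref{cond}) holds once $\mu$ is large enough, and it survives small changes in the sizes. Active search therefore does not depend on sellers being exactly alike. These equilibria perturb the one that \cite{K12} finds for a unique smallest seller. The highest price in the market is now charged by the second smallest chain.

\section{Examples}

\subsection{Original Model Example}

Take four sellers and $\mu=1/5$, so that $s=1$. As $A\to0$, the price $u$ in Theorem \ref{anon} tends to $c/(1-\pi/4)\approx4.66c$. The low prices fill approximately $[2.33c,4.66c]$ and the high prices approximately $[4.66c,4.99c]$. Across the high range, the probability of buying at the first store falls from $1$ to about $0.93$.

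\subsection{Extended Model Example}

For chains with $1,2,3,4$ stores, condition (\ref{cond}) reads $(1+s)/8>1/3$, that is, $\mu>1/7$. For chains with $1,2,\dots,n$ stores and $n\ge6$ it holds for every $\mu$, because $\frac18+\frac4{35}+\frac5{48}>\frac13$.

\section{Discussion}

\subsection{Equilibrium Structure}

In Theorem \ref{anon} a high price has two possible sources. If it comes from $b$, the worst seller is out of the way and further search is attractive. If it comes from $a$, one chance of a discount is gone and $b$ still lies ahead. The higher the price, the more likely it comes from $a$, and this bad news exactly offsets the wish to escape the price. Searchers can therefore randomize, and they do so in a way that keeps revenue constant.

Recognition removes this inference. With a high valuation it also removes the asymmetric reserve price equilibria of \cite{K12}: a seller known to be cheap leaves her visitors with worse alternatives, so she could charge more than the common reserve price.

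\subsection{Future Research}

The mass of searchers who search again is small in both constructions, and we do not determine how large it can be. Both constructions also specify beliefs off the equilibrium path. In Theorem \ref{anon} an unexpected first price above $u$ is simply read like the nearest price in $[\sigma,y]$. Theorem \ref{chain} relies more heavily on such beliefs. Finally, we do not classify all equilibria under anonymity. Two or three identical anonymous sellers, and unequal chains under recognition, are not covered.

\appendix

\section{Original Model with Anonymous Knowledge}

This appendix proves Theorem \ref{anon}, in the notation of Section \ref{distr}. All estimates are for $A\to0$, with $n$ and $s$ fixed.

\begin{lemma}\label{defined}
For small $A$ the strategies are well defined, $r<\sigma<y$, and $\sigma-r=O(A^2)$. Also $B_a(1)-c\to0$, and $c$ tends to a positive limit. The mass points of $a$ and $b$ at $\sigma$ are $A-O(A^2)$ and $1-O(A^2)$.
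\end{lemma}
\begin{proof}
The function $\varphi$ decreases from $1$ to $0$, and $\varphi\ge(1-p)/s$. We have $\psi=\delta+(1-\delta)\varphi$, where $\delta=(Q_R-Q)/(Q_R+s)=O(A^2)$. Both $\psi$ and $\varphi/\psi$ increase with $\varphi$. Hence $G$ falls continuously from $1$ to $0$, and $G_a$ falls continuously from $1$ to $A$ and then stays constant. By (\ref{low}),
\begin{equation}\label{indiff}
G^{k-1}G_a=\varphi,\qquad G^k\le\psi\ \text{ with equality where }G_a>A .
\end{equation}
By dominated convergence, $c\to c_0=1-\int_0^1dz/(1+sz^k)>0$.

Next we estimate $c-B_a(1)=\int_{P_L}^1(G_a-G)$. Where $G_a>A$ we have $G_a=G\varphi/\psi\le G$. Where $G_a=A$ we have $\varphi\le A\psi^{1-1/k}\le A\sqrt{\delta+\varphi}$, because $k\ge2$. There $\varphi=O(A^2)$, so this set has length $O(A^2)$, and $c-B_a(1)\le O(A^3)$. In the other direction,
\[
G-G_a\le(\psi-\varphi)\psi^{1/k-1}\le\delta\varphi^{1/k-1},
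\]
which integrates to $O(A^2)$. Thus $-O(A^2)\le r-1\le O(A^3)$. Since $1+A^2/\nu<\sigma<1+O(A^2)$, we get $0<\sigma-r=O(A^2)$. Also $y-\sigma\to c_0/\nu$.

The mean of $h$ is $\sigma+2(y-\sigma)/(\theta+3)$, so the required $\theta$ exists and tends to $1$. Then $h(p)/(p-\sigma)$ is uniformly bounded, and the densities (\ref{high}) have mass $O(A^2)$.
\end{proof}

\begin{lemma}
The search strategy of Theorem \ref{anon} is optimal for beliefs that follow Bayes' rule on the equilibrium path.
\end{lemma}
\begin{proof}
After a first price $p\le1$ the searcher believes that the seller is regular or is $a$. If she searches, she visits $b$ with probability at least $1/\nu$. By Lemma \ref{saving} her net saving is at most $(B_a(1)-c)^+-c/\nu<0$, so she stops.

After a first price $p>1$ she believes that the seller is $a$ with some probability $\beta$, and otherwise $b$. On $(\sigma,y)$ Bayes' rule gives $\beta=(p-r)/(y-r)$. At $\sigma$ it gives $\beta=A-O(A^2)$, which exceeds $(\sigma-r)/(y-r)$ by Lemma \ref{defined}. We use this last belief on $(1,\sigma)$ as well, and set $\beta=1$ for $p\ge y$.

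She now faces $k$ regular sellers and one other seller, whose price has distribution $\beta F_b+(1-\beta)F_a$. In all cases $\beta\ge(\sigma-r)/(y-r)$. Since $B_a(1)=\nu(y-r)$, the other seller has
\[
B(1)=(1-\beta)B_a(1)\le\nu(y-\sigma)<c .
\]
Suppose she were told, at each later visit, whether the seller is regular. This can only help her. By Lemma \ref{saving} it is then optimal to stop at any price of at most $1$. After a second price above $1$ only regular sellers remain. One more visit then gives an expected outlay of exactly $1$, so she continues. The resulting plan is to search until a price of at most $1$ appears. It does not use the extra information, so it is optimal without it. Its expected outlay is
\[
\frac k\nu+\frac1\nu\big(c+1-(1-\beta)B_a(1)\big)=r+\beta(y-r).
\]
This is at least $p$ on $(1,\sigma]$, equal to $p$ on $(\sigma,y]$, and below $p$ above $y$. The acceptance probabilities are therefore optimal.

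After a seller's deviation she may see three prices above $1$. She then believes that she has visited $a$, $b$ and a regular seller. Another regular seller remains, so she continues. At all remaining histories, take any admissible beliefs and optimal actions.
\end{proof}

\begin{lemma}
No seller has a profitable deviation.
\end{lemma}
\begin{proof}
By (\ref{high}) and the choice of the mean of $h$,
\[
\int_\sigma^y(1-\sigma/p)f_a(p)\,dp=\int_\sigma^y(1-\sigma/p)f_b(p)\,dp=\varepsilon .
\]
So a mass $\varepsilon$ of first-time visitors leaves each of $a$ and $b$, and a share $1/\nu$ of it reaches the other one. A mass $\varepsilon(1-A)/\nu$ ends at $a$, and the rest visit exactly one regular seller. This confirms (\ref{visits}). The mass visiting a seller does not depend on her own price.

At a price $p\le1$ a seller sells to all her visitors. By (\ref{indiff}), on $[P_L,1]$ a regular seller earns $p(Q_R+s\varphi)=Q_R$. Seller $a$ earns $p(Q+sG^k)\le\sigma$, with equality on her support. Seller $b$ earns $p(Q+sG^kG_a)\le\sigma$. Prices below $P_L$ are worse than $P_L$.

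At a price $p>1$ a seller sells only to first-time visitors who accept, since all other consumers find a price of at most $1$. She earns $\min\{p,\sigma\}$ if $p\le y$, and zero otherwise. As $\sigma<Q_R$, every seller is best responding.
\end{proof}

Finally, rescale to the given search cost $c$. As $A\to0$ the highest price tends to $c/c_0+c/\nu$. Since $k<\nu$ we have $c/c_0<P^*$, so this limit is below $2P^*<M$. The mass of searchers who search again is $2A^2$, so different values of $A$ give different equilibria. This proves Theorem \ref{anon}.

\section{Original Model with Recognition}

This appendix proves Theorem \ref{recog}. Fix an equilibrium.

\subsection{Search Values and Sales}

Consider a searcher with best price $p$ and set $S$ of unvisited sellers. Let $V(p,S)$ be her minimal expected outlay. Let $W(p,S)$ be the same when she must make at least one more visit. Then $V(p,\emptyset)=p$, and otherwise $V=\min\{p,W\}$ with
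\begin{equation}\label{bellman}
W(p,S)=c+\frac1{|S|}\sum_{l\in S}\E\,V(p\wedge p_l,S\setminus l).
\end{equation}
Both functions are minima, over stopping rules $\tau$, of $\E[p\wedge Z+c\tau]$, where $Z$ is the lowest price that the rule finds. So they are concave, nondecreasing and 1-Lipschitz in $p$. The convex function $p-W(p,S)$ equals $-c$ at $0$ and is unbounded above. It thus has a unique zero $R(S)\ge c$. The searcher stops below $R(S)$ and continues above it. Put $R(\emptyset)=\infty$ and $r_i=R(\cN\setminus i)$.

Let $\rho(p,S)$ be the probability that this searcher, stopping when indifferent, never sees a price below $p$. The envelope theorem gives $\partial V(p,S)/\partial p=\rho(p,S)$ for almost every $p$. Since making exactly one more visit is feasible,
\begin{equation}\label{myopic}
\sum_{l\ne i}B_l(p)\le\nu c\qquad\text{for }p\le r_i .
\end{equation}

\begin{lemma}\label{cross}
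If $r_j<r_k$, there are $p'<r_j$ and $p''\ge p'$ such that $p''$ is in the support of $F_j$ and $G_k(p')<G_j(p')=G_j(p'')$.
\end{lemma}
\begin{proof}
If $G_j\le G_k$ on $[0,r_j)$, induction in (\ref{bellman}) gives $W(r_j,\cN\setminus k)\le W(r_j,\cN\setminus j)=r_j$, and so $r_k\le r_j$. Hence $p'$ exists. Let $p''$ be the lowest point of the support of $F_j$ in $[p',M]$.
\end{proof}

Let $\pi_i$ be the profit of seller $i$ and $y_i$ the top of her support. We have $\pi_i\ge\min\{r_i,M\}>0$, so all prices charged are positive. Let $D_i(p)$ be her sales at price $p$. Let $d_i(p)$ be her sales if she won all price ties, and searchers who have visited her stopped whenever indifferent.

\begin{lemma}\label{sales}
We have $p\,d_i(p)\le\pi_i$ for all $p\le M$, with equality on the support of $F_i$. At a mass point of $F_i$, $D_i=d_i$. Almost surely, a searcher leaves her first seller $i$ only if $p_i>r_i$.
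\end{lemma}
\begin{proof}
Fix the other prices, the order of visits and the searcher's randomization. Whether she reaches $i$ does not depend on $p_i$, and afterwards a strictly lower price makes her stop weakly earlier. Hence $D_i(p)\le d_i(p)\le D_i(p')$ for $p'<p$, which gives the inequality.

A consumer is excluded from $d_i(p)$ because of finitely many strict inequalities of the form $p>p_l$ or $p>R(S)$. So $d_i$ is nonincreasing and left continuous, hence upper semicontinuous. The equalities $pD_i(p)=p\,d_i(p)=\pi_i$ hold $F_i$-almost everywhere, in particular at mass points. Upper semicontinuity extends the second one to the support.

A searcher who leaves at $p_i=r_i$ finds a lower price with positive probability, as search is costly. At a mass point this would give $D_i<d_i$.
\end{proof}

\subsection{The Highest Price that Induces Search}

Let $J=\{i:y_i>r_i\}$. By Lemma \ref{sales}, part 1 of the theorem follows if $J$ is empty. Suppose that it is not.

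Let $t=\max_{i\in J}y_i$. Choose $j\in J$ with $y_j=t$, and with a mass point at $t$ if any member of $J$ has one. In the rest of this appendix write
\[
r=r_j<t,\qquad P=\cN\setminus j,\qquad \rho=\rho(t,P),\qquad \ell=1-\rho,\qquad \alpha=s\prod_{l\ne j}G_l(t).
\]
Thus $\rho$ is the probability that a searcher who leaves $j$ at price $t$ \emph{returns}, that is, finds nothing cheaper. Let
\[
H=\{k\notin J:\ G_i(y_k)=0\text{ for all }i\in J\}.
\]

\begin{lemma}\label{top}
Almost surely, a searcher who returns has visited only sellers in $H$ after $j$. The set $H$ is nonempty, $\pi_j=t(\rho+\alpha)$, and $\alpha=0$ unless $H=P$. For every $k\in H$,
\[
t\le y_k\le r_k,\qquad \pi_k=y_k\ge r(1+\ell).
\]
\end{lemma}
\begin{proof}
If no member of $J$ has a mass point at $t$, every seller in $P\setminus H$ almost surely prices below $t$. If $j$ has one, those sellers price at most $t$, and $D_j(t)=d_j(t)$ rules out ties among the consumers counted in $d_j(t)$. In both cases these consumers have seen only sellers in $H\cup\{j\}$. Searchers who start in $H$ do not leave, so $d_j(t)=\rho+\alpha$. Since $\pi_j>0$ and $t>r$, the set $H$ is nonempty.

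Let $k\in H$. By definition $t\le y_k\le r_k$. At $y_k$ she sells only to her first-time visitors, because every other consumer has seen a lower price. So $\pi_k=y_k$.

Seller $j$ can charge $r$, so $t(\rho+\alpha)=\pi_j\ge r(1+\alpha)$. If $\alpha\le\ell$, then
\[
y_k/r\ge t/r\ge1+\ell/(\rho+\alpha)\ge1+\ell .
\]
If $\alpha>\ell$, then $H=P$ and no searcher reaches $j$ from another seller. At the lowest price $q$ of $j$ we then have $d_j(q)\le1+s\prod_{l\ne j,k}G_l(q)\le d_k(q)$. Hence $y_k=\pi_k\ge\pi_j\ge r(1+\ell)$.
\end{proof}

Consider a searcher who holds the price $r$, faces $P$, makes one visit, and then acts optimally, stopping when indifferent. Call her rule $\tau$, and use the same letter for its number of visits. Let $Z$ be the lowest price it finds. Let $Z_k$ be the lowest price it finds at sellers other than $k$, with $Z_k=\infty$ if there are none. Since $W(r,P)=r$,
\[
C:=c\,\E\tau=\E(r-Z)^+ .
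\]
The rule continues only at sets $S$ with $R(S)\le r$. \emph{A searcher who holds a price above $r$ therefore continues wherever $\tau$ does.} With $\ell_0=\Pr(Z<r)$ and $\gamma=C/r$, this fact and the positivity of prices give
\begin{equation}\label{order}
0<\gamma<\ell_0\le\ell .
\end{equation}
Let $A_k$ be the event that $\tau$ visits $k$. Let $L_k=\E[(r-Z)^+-(r-Z_k)^+]$ be the contribution of $k$ to the gross saving.

\subsection{Ruling Out Active Search}

\begin{lemma}\label{many}
The set $H$ cannot have two or more members.
\end{lemma}
\begin{proof}
Fix $k\in H$. A first-time visitor of $k$ can use the following plan. She follows $\tau$, with $j$ taking the place of $k$ in the order of visits. If she reaches $j$, she acts optimally from then on.

Let $X$ be the lowest price found before this place is reached or $\tau$ stops. On $A_k$, let $S$ be the set of sellers after this place. Let $\tau'$ be the number of visits up to and including this place, or up to the stop. If she holds the price $p$, her expected outlay is
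\[
U(p)=c\,\E\tau'+\E\big[1_{A_k^c}\,(p\wedge X)\big]+\E\big[1_{A_k}V(p\wedge X\wedge p_j,S)\big].
\]
Since $y_k\le r_k$, we have $U(y_k)\ge y_k$. After visiting $j$ she could ignore $p_j$, simulate $p_k$ and go on with $\tau$. Therefore
\[
U(r)\le c\,\E\tau+\E(r\wedge Z_k)=r+L_k .
\]
For almost every $p$,
\[
U'(p)=\Pr(A_k^c,\,X\ge p)+G_j(p)K(p),\qquad K(p)=\E\big[1_{A_k}1_{\{X\ge p\}}\rho(p,S)\big].
\]
We bound $U'$ on $(r,y_k)$ in two ways.

First, a searcher holding $p>r$ continues wherever $\tau$ does. So $\rho(p,S)$ is at most the conditional probability that $\tau$ finds no price below $r$ after $k$. Hence
\begin{equation}\label{b1}
U'(p)\le1-\Pr(Z_k<r).
\end{equation}

Second, let seller $k$ charge $p$. She keeps her first-time visitors. A first-time visitor of $j$ who sees $p_j\ge p$ reaches $k$ on the event $A_k\cap\{X\ge p\}$, and is then counted in $d_k(p)$ with probability $\rho(p,S)$. So $p\,(1+G_j(p)K(p))\le\pi_k=y_k$. Put $\Omega_k=\Pr(A_k\cup\{Z<r\})$. Since $X=Z$ outside $A_k$,
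\begin{equation}\label{b2}
U'(p)\le1-\Omega_k+\frac{y_k-p}{r}.
\end{equation}

By Lemma \ref{top} and (\ref{order}), $y_k-C-r\ge r(\ell-\gamma)>0$. Integrate (\ref{b1}) over $[r,y_k-C]$ and (\ref{b2}) over $[y_k-C,y_k]$. The bounds on $U(r)$ and $U(y_k)$ then give
\begin{equation}\label{key}
L_k\ge r(\ell-\gamma)\Pr(Z_k<r)+C\,\Omega_k-\frac{C\gamma}2 .
\end{equation}

Now sum over the $m\ge2$ members of $H$. In each realization $Z_k\ne Z$ for at most one $k$. So $\sum L_k\le C$ and $\sum\Pr(Z_k<r)\ge(m-1)\ell_0$. Also $\Omega_k=\ell_0+\Pr(A_k,\,Z\ge r)$. Whenever a searcher holding $t$ returns, the first seller in the order belongs to $H$ and $Z\ge r$. So $\sum\Omega_k\ge m\ell_0+\rho$. Dividing the sum of (\ref{key}) by $C$ and using (\ref{order}),
\[
1\ \ge\ (m-1)(\ell-\gamma)\frac{\ell_0}{\gamma}+m\ell_0+\rho-\frac{m\gamma}2\ >\ (\ell-\gamma)+\rho+\frac{m\gamma}2\ \ge\ 1,
\]
a contradiction.
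\end{proof}

\begin{lemma}\label{one}
The set $H$ cannot have exactly one member.
\end{lemma}
\begin{proof}
Let $H=\{k\}$.

\emph{Case $n\ge3$.} Here $\alpha=0$ and $\rho>0$. A returning searcher visits $k$ and then stops. Hence $R(P\setminus k)\ge t$, and with $g=G_k(t)$ we have $r\le\pi_j=tg/\nu$.

A searcher who holds $r$ and faces $P\setminus k$ prefers to stop. She could instead run $\tau$, simulating the visit to $k$ at no cost, for an outlay of $r+L_k-c\Pr(A_k)$. As $L_k\le\Pr(A_k)B_k(r)$ and $\Pr(A_k)>0$, it follows that $B_k(r)\ge c$. So the lowest price $q$ of seller $k$ satisfies $q<r$ and $c\le(1-g)(r-q)$.

At $q$ we have
\[
d_k(q)\le n+s\prod_{l\ne j,k}G_l(q),\qquad d_j(q)\ge1+s\prod_{l\ne j,k}G_l(q).
\]
Thus $\nu q\ge\pi_k-\pi_j\ge t-tg/\nu$. Together with $r\le tg/\nu$, this gives
\begin{equation}\label{smallc}
c\le(1-g)\,\frac t\nu\Big(\frac1\nu-(1-g)\Big)\le\frac{t}{4\nu^3}.
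\end{equation}

On the other hand, $d_k(p)\ge1+G_j(p)/\nu$ for $r<p\le t$, and $G_j=0$ above $t$. So $G_j(p)\le\nu(y_k/p-1)$ on $(r,y_k]$. This interval contains $[\nu y_k/n,y_k]$, because $r\le y_k/2$. On the latter interval $1-\nu(y_k/p-1)$ is concave and rises from $0$ to $1$. Hence $B_j(y_k)\ge y_k/(2n)$, and (\ref{myopic}) gives $c\ge t/(2n\nu)$. This contradicts (\ref{smallc}), since $n<2\nu^2$.

\emph{Case $n=2$.} For $p\le r_k$,
\[
d_k(p)=1+\Pr(p_j>r,\ p_j\ge p)+sG_j(p),\qquad d_j(p)\le1+sG_k(p),
\]
with equality in the second formula when $p\le r$. Put $\lambda=\Pr(p_j>r)$. Since $r<r_k$, Lemma \ref{cross} provides $p'<r$ and $p''$. Seller $j$ has no mass in $[p',p'')$, so $d_k(p'')-d_j(p'')>\lambda$. Thus $\pi_k-\pi_j>p''\lambda$.

Let $q$ be the largest $p\le p'$ with $G_k(p)\ge G_j(p)$. It exists by left continuity, and $q<p'$. For $p\in(q,p']$ we have $G_k(p)<G_j(p)\le G_k(q)$, so $q$ is in the support of $F_k$. Since $d_k(q)-d_j(q)\le\lambda$, we get $\pi_k-\pi_j\le q\lambda$, a contradiction.
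\end{proof}

Lemmas \ref{top}, \ref{many} and \ref{one} are incompatible. So $J$ is empty, which proves part 1.

\subsection{Symmetry}

We now know that $y_i\le r_i$ for all $i$, and that $d_i(p)=1+s\prod_{l\ne i}G_l(p)$ for $p\le r_i$.

\begin{lemma}
All sellers earn the same profit $\pi$. It equals the highest price in the market, and $r_j\ge\pi$ for all $j$.
\end{lemma}
\begin{proof}
Let the support of $i$ contain the lowest price in the market. Any seller can charge that price, so $\pi_j\ge\pi_i$ for all $j$. Let $q$ be the lowest price of $j$. If $q>r_i$, then $r_j>r_i$, and Lemma \ref{cross} shows that $j$ sometimes prices below $r_i$, which is impossible. So $q\le r_i$ and $d_i(q)\ge d_j(q)$. Hence $\pi_i\ge\pi_j$.

By Lemma \ref{sales}, the sellers cannot all have a mass point at the highest price $\bar p$. Choose $k$ with $y_k=\bar p$, and with a mass point there if any seller has one. Then $d_k(\bar p)=1$, so $\pi=\bar p\le r_k$.

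Suppose $r_j<\pi$. Then $d_j(y_j)>1$, so $G_l(y_j)>0$ for all $l\ne j$. Lemma \ref{cross} gives a point $p''$ in the support of $F_j$ with $G_k(p'')<G_j(p'')$. Then $d_k(p'')>d_j(p'')$ and $\pi_k>\pi_j$, a contradiction.
\end{proof}

The price distributions therefore form an equilibrium of Varian's game, with a unit mass of captive buyers per seller, $s$ shoppers and price cap $\pi$. Baye, Kovenock and de Vries \cite{BKV} describe all equilibria of that game. At least two sellers use a common continuous distribution $F$ with support $[\pi/(1+s),\pi]$. Each other seller follows $F$ up to a cutoff and puts any remaining mass on $\pi$.

Let $k$ be a seller who uses $F$. Every seller has $F_l\le F$, so the indifference of $k$ gives $(1-F(p))^\nu\le(\pi/p-1)/s$. Comparing with $F^*$ yields $B_k(\pi)\ge c\pi/P^*$. By (\ref{myopic}), $\pi\le\nu P^*<M$. As $\pi\ge\min\{r_j,M\}$, it follows that $r_j=\pi$ for all $j$.

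Suppose some $j$ has a cutoff below $\pi$. Then $F_k\ge F_j$, strictly on an interval. Every seller prices above any $p<\pi$ with positive probability, so $\rho(p,S)>0$ and $V(\cdot,S)$ is strictly increasing on $[0,\pi]$. Then (\ref{bellman}) gives $W(\pi,\cN\setminus j)<W(\pi,\cN\setminus k)$, although both equal $\pi$. Hence all sellers use $F$, and $B_k(\pi)=c\pi/P^*$. With identical distributions, Lemma \ref{saving} and (\ref{myopic}) show that $r_k=\pi$ means $B_k(\pi)=c$. So $\pi=P^*$ and $F=F^*$. This proves Theorem \ref{recog}.

\section{Extended Model}

This appendix proves Theorem \ref{chain}. Again we set $u=1$, let the construction determine $c$, and rescale at the end.

Let $O=\{3,\dots,n\}$ and $O'=O\setminus n$. For small $\eta\ge0$ put $Q_i=(1+\eta)w_i$ for $i\ne2$, and
\[
P_L=\frac{w_2}{w_2+s},\qquad \kappa=\frac{Q_1+s}{w_2+s}<1,\qquad
F_1(p)=\Big(1+\frac{w_2}s\Big)\Big(1-\frac{P_L}p\Big)\ \text{ on }[P_L,1].
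\]
Seller 2 uses $\kappa F_1$ below $1$, and the sellers in $O$ charge $1$. Write $B=B_1(1)$.

We first take $\eta=0$ and put the remaining mass of seller 2 on $1$. These are the price distributions of \cite{K12}. Consider a searcher who holds the price $1$, has visited exactly the set $D$, observes only prices from now on, and must make another visit. Let $\Gamma(D)$ be her best net saving. If she is uncertain about $D$, her best net saving is at most the expectation of $\Gamma(D)$. It is nondecreasing in the price she holds.

\begin{lemma}\label{strict}
For some $c>0$ the following hold. We have $\Gamma(\{l^*\})>0$ for some $l^*\in O$. The numbers $\Gamma(\{1\})$, $\Gamma(\{2\})$ and $\Gamma(\{2,l\})$, for all $l\ne2$, are negative. The expectation of $\Gamma$ given a first price of $1$ is negative.
\end{lemma}
\begin{proof}
The expected number of visits needed to reach a group of sellers with $w$ stores, when the other unvisited sellers form the set $S$, is
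\[
T(w,S)=1+\sum_{l\in S}\frac{w_l}{w_l+w}.
\]
Suppose the unvisited sellers are one seller $i\in\{1,2\}$ and a set $S\subseteq O$. We claim that the net saving is negative if $c>B_i(1)/T(w_i,S)$. To see this, reveal the identities of the sellers. Deleting a member of $O$ cannot reduce the attainable saving, since a visit to her can be simulated. So if search has positive value, it is optimal to continue until $i$ is found, which saves $B_i(1)-cT(w_i,S)$. Thus no plan has positive value at $c=B_i(1)/T(w_i,S)$, and the claim follows.

Next let $D=\{n\}$, and let the searcher continue until she sees a price below $1$. Her gross saving is $B$, and her expected number of visits is
\[
\bar T=\kappa\,T(w_1+w_2,O')+(1-\kappa)\Big(T(w_1,O')+\frac{w_2}{w_1+w_2}\Big).
\]
Condition (\ref{cond}) is equivalent to $\bar T<T(w_1,O')$. Since $w_l\ge w_2$ on $O'$, the last bracket is at most $2+|O'|\le2T(w_2,O')$. Hence also $\bar T\le(2-\kappa)T(w_2,O')<T(w_2,O)/\kappa$.

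Each $\Gamma(D)$ is continuous and strictly decreasing in $c$. Let $\bar c$ be the cost at which $\max_{l\in O}\Gamma(\{l\})=0$. Then
\[
\bar c\ \ge\ \frac B{\bar T}\ >\ \max\Big\{\frac{B}{T(w_1,O')},\ \frac{\kappa B}{T(w_2,O)}\Big\}.
\]
We have $B_2(1)=\kappa B$, and $T(w_1,O')\le T(w_1,O\setminus l)\le T(w_1,O)$ for $l\in O$. By the claim, $\Gamma(\{1\})$, $\Gamma(\{2\})$ and $\Gamma(\{2,l\})$ for $l\in O$ are negative at $\bar c$. Clearly so is $\Gamma(\{2,1\})$. A first price of $1$ comes from seller 2 with positive probability, and otherwise from $O$. So the expectation of $\Gamma$ given this price is negative too. Now take $c$ slightly below $\bar c$.
\end{proof}

Fix this $c$ and put
\[
y=c+1-\frac{w_1B}{N-w_2}.
\]
This is the expected outlay from leaving seller 2 and buying at the next store. Since $\Gamma(\{2\})<0$, we have $y>1$.

Now take $\eta>0$. Seller 2 puts mass $e$ on $y$, where $w_2e(1-1/y)=\eta(N-w_2)$, and mass $1-\kappa-e$ on $1$. Her distribution changes by $O(\eta)$ in total variation, and the other distributions do not change. So the strict inequalities of Lemma \ref{strict} persist for small $\eta$.

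\begin{lemma}
For small $\eta>0$ these prices and the search behavior in Theorem \ref{chain} are part of an equilibrium.
\end{lemma}
\begin{proof}
\emph{Searchers.} A first price below $1$ is attributed to seller 1 or 2. By Lemma \ref{strict}, stopping is optimal at every first price of at most $1$. A first price of $y$ reveals seller 2. If the searcher leaves, she sees a price of at most $1$ and stops, since $\Gamma(\{2,l\})<0$. Leaving therefore costs exactly $y$, and she may accept with probability $1/y$. Any other first price above $1$ is attributed to $l^*$, and she leaves.

If her first two prices both equal $y$, she attributes them to seller 2 and some $l\in O$. One more visit gives an outlay of $c+1-w_1B/(N-w_2-w_l)<y$, so she continues. At all remaining histories, take any admissible beliefs and optimal actions.

\emph{Sellers.} A mass $\eta(N-w_2)$ leaves seller 2. So each $i\ne2$ is visited by $Q_i$ searchers, and seller 2 by $w_2$. All visitors buy at prices up to $1$. On $[P_L,1)$ seller 1 earns $p(Q_1+s(1-\kappa F_1))=P_L(Q_1+s)\ge Q_1$, and she earns no more at $1$. On $[P_L,1]$ seller 2 earns $p(w_2+s(1-F_1))=w_2$. A seller $l\in O$ earns $Q_l$ at $1$, and at most $pQ_l+(1-p)w_2\le Q_l$ on $[P_L,1)$. Prices below $P_L$ are worse than $P_L$. Thus every seller $i$ earns at least $w_i$ and has no profitable deviation in $[0,1]$.

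At $y$, seller $i$ sells only to the first-time visitors who accept, and earns exactly $w_i$. Above $y$ she sells nothing. At a price in $(1,y)$ she gets no shoppers, and at most $\eta w_i$ searchers arrive from other sellers. Her first-time visitors leave, and can return only if seller 2 charges $y$. She earns at most $yw_i(\eta+e)$, which is below $w_i$ for small $\eta$.
\end{proof}

Rescale to the given search cost, and let $M$ be at least the rescaled $y$. Each small $\eta>0$ gives a different equilibrium with active search. This proves Theorem \ref{chain}.

\begin{thebibliography}{99}
\bibitem{AY} C. Astorne-Figari and A. Yankelevich, Consumer search with asymmetric price sampling, \emph{Economics Letters} 122 (2014), 331--333.
\bibitem{BKV} M. Baye, D. Kovenock and C. de Vries, It takes two to tango: equilibria in a model of sales, \emph{Games and Economic Behavior} 4 (1992), 493--510.
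\bibitem{BG} R. B\'enabou and R. Gertner, Search with learning from prices: does increased inflationary uncertainty lead to higher markups?, \emph{Review of Economic Studies} 60 (1993), 69--93.
\bibitem{Diamond} P. Diamond, A model of price adjustment, \emph{Journal of Economic Theory} 3 (1971), 156--168.
\bibitem{JPP} M. Janssen, A. Parakhonyak and A. Parakhonyak, Non-reservation price equilibria and consumer search, \emph{Journal of Economic Theory} 172 (2017), 120--162.
\bibitem{JR} J. Johnen and D. Ronayne, The only dance in town: unique equilibrium in a generalized model of price competition, \emph{Journal of Industrial Economics} 69 (2021), 595--614.
\bibitem{K12} S. Kuniavsky, Consumer search with chain stores, arXiv:1205.5982 (2012).
\bibitem{K13} S. Kuniavsky, Asymmetric equilibria in Stahl search model, \emph{Contributions to Game Theory and Management} 6 (2013), 274--288.
\bibitem{K14} S. Kuniavsky, Reserve price in search models, Munich Discussion Paper 2014-7 (2014).
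\bibitem{Rothschild} M. Rothschild, Searching for the lowest price when the distribution of prices is unknown, \emph{Journal of Political Economy} 82 (1974), 689--711.
\bibitem{Stahl} D. Stahl, Oligopolistic pricing with sequential consumer search, \emph{American Economic Review} 79 (1989), 700--712.
\bibitem{Stahl96} D. Stahl, Oligopolistic pricing with heterogeneous consumer search, \emph{International Journal of Industrial Organization} 14 (1996), 243--268.
\bibitem{Varian} H. Varian, A model of sales, \emph{American Economic Review} 70 (1980), 651--659.
\end{thebibliography}

\end{document}
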